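# A short worst-case analysis of the hub heuristics for multi-index transportation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the axial $k$-index transportation problem, weights are placed on $k$-tuples so that every element of each of $k$ sets receives its demand at least total cost. Queyranne and Spieksma bounded the worst-case ratios of the Single-Hub and Multiple-Hub heuristics, assuming that the cost of a tuple is comparable, within given factors, to certain sums of its pairwise distances. We give a shorter proof of both bounds under the same assumptions. A solution is written as $k$ rows that can be chosen independently of one another. Feasibility is then automatic, and both bounds follow from one line of inequalities. For distances obeying the triangle inequality we also recover the bounds for diameter and Hamiltonian path costs. With ties broken unfavorably, the Multiple-Hub bound $k-1$ for diameter costs is attained for every $k$.

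## 1. Introduction

Let $k\ge2$, $K=\{1,\dots,k\}$ and $A_r=\{1,\dots,n_r\}$ for $r\in K$. A *cluster* is an element $a$ of $A=A_1\times\dots\times A_k$, and it has a real cost $c_a$. Each $i\in A_r$ has a real demand $e_{ri}\ge0$, and the demands in each set add up to the same total $E$. The *axial multi-index transportation problem* is

$$
(kTP)\qquad \min\Big\{\sum_{a\in A}c_ax_a\ :\ x\ge0,\ \sum_{a:\,a(r)=i}x_a=e_{ri}\ \text{ for all } r\in K,\ i\in A_r\Big\}.
$$

Its optimal value is denoted by $OPT$. Symmetric nonnegative distances $d_{ij}$ are given between elements of different sets; the sets involved will be clear from the context. Costs are *decomposable* if $c_a$ is a function of the distances within $a$.

Hub heuristics join one set optimally to each of the others. They were analyzed for assignment problems by Crama and Spieksma [2] and by Bandelt, Crama and Spieksma [1], and for sequence alignment by Gusfield [4]. Queyranne and Spieksma [6] proved two general bounds for $(kTP)$, their Theorems 3.1 and 3.2. Their proof has four parts:

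1. They compute the two-index marginals of the heuristic solution.
2. They sum these marginals to obtain feasibility.
3. They check that the marginals of any feasible solution are feasible for the two-index problems.
4. They use a separate chain of rearranged sums for each bound.

The closest later analysis we know is von Lindheim's [5], for squared Euclidean costs. It rests on an induction over the sets, using the product formula from the gluing lemma of optimal transport [8].

Our aim is to prove the bounds of [6], for the same algorithms and in the same generality, without this bookkeeping. We offer (i) a description of the heuristic solution by rows, in which parts 2 and 3 hold by definition and part 1 becomes the remark that the algorithm reads the rows from left to right; (ii) a single inequality in place of the two chains; and (iii) short worst-case instances, including one for diameter costs that works for every $k$, where [6] treats $k=3$.

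The ingredients are not new. Comparing costs through a hub and averaging over hubs are the ideas of [1, 4, 6]. Representing joint distributions by rearranged functions on an interval is classical (see Rüschendorf [7]), and the left-to-right reading is the multi-index north-west corner rule (see, e.g., [3]). The simplification comes from carrying out the whole analysis in this representation.

Section 2 describes the heuristics by rows, Section 3 proves the two bounds, and Section 4 applies them to particular costs.

## 2. The two heuristics, written in rows

A *row* for $A_r$ is a step function $X_r:[0,E)\to A_r$ that takes each value $i$ on a set of total length $e_{ri}$. For integer demands, one may picture a word in which the letter $i$ occurs $e_{ri}$ times.

Take any rows $X_1,\dots,X_k$, one for each set, and put $X(t)=(X_1(t),\dots,X_k(t))$. Then

$$
x_a=\text{length of }\{t: X(t)=a\}\quad\text{is feasible, with cost}\quad\int_0^E c_{X(t)}\,dt, \tag{1}
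$$

because the constraints of $(kTP)$ say exactly that each $X_r$ is a row. Every feasible $x$ has this form: list the clusters along $[0,E)$ in any order, giving $a$ an interval of length $x_a$. In particular, for two sets, the ordinary transportation problem between $A_r$ and $A_s$ asks for two rows minimizing

$$
D(X_r,X_s)=\int_0^E d_{X_r(t),X_s(t)}\,dt .
$$

The *Single-Hub heuristic* of [6], with hub $h\in K$, runs as follows.

**Step 1.** For each $r\ne h$, find an optimal solution $y^r=(y^r_{ij})_{i\in A_r,\,j\in A_h}$ of the transportation problem between $A_r$ and $A_h$. Put $\tilde y^r:=y^r$ and $z:=0$.

**Step 2.** For each $j\in A_h$, start from $q:=0$, $a(h):=j$ and $a(r):=1$ for $r\ne h$. While $q<e_{hj}$:

- choose $\ell\ne h$ minimizing $\tilde y^{\ell}_{a(\ell),j}$, and let $z_a$ be this minimum;
- add $z_a$ to $q$, and subtract it from $\tilde y^r_{a(r),j}$ for every $r\ne h$;
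- increase $a(\ell)$ by one.

The cost of the output $z$ is denoted by $c(SH_h)$. The *Multiple-Hub heuristic* tries every hub and returns a solution of cost $c(MH)=\min_h c(SH_h)$.

To turn $y^r$ into a pair of rows, list its cells $(i,j)$ by increasing $j$, and by increasing $i$ for equal $j$. The cells with a given $j$ fill a block of length $e_{hj}$, whatever $r$ is. Hence *the row for $A_h$ is the same in all $k-1$ pairs*. Call it $Z_h$, and call its partner $Z_r$. Since $y^r$ is optimal,

$$
D(Z_r,Z_h)\le D(X_r,X_h)\qquad\text{for all rows } X_r,\ X_h. \tag{2}
$$

**Example 2.1.** For the data of [6, Example 2.1], with $h=1$, the rows are

```
Z1:  111111111111 22222 3333
Z2:  111111122222 33333 3333
Z3:  111233444444 33333 2222
```

Reading downwards, the clusters $111, 112, 113, 114, 124, 233, 332$ occur $3,1,2,1,5,5,4$ times. This is the solution computed in [6].

**Theorem 2.1.** *The output $z$ is the solution that (1) associates with $Z_1,\dots,Z_k$. In particular, it is feasible.*

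**Proof.** In block $j$, the row $Z_r$ consists of consecutive pieces $i=1,\dots,n_r$ of lengths $y^r_{ij}$, some possibly zero. Step 2 reads this block from left to right: $q$ is the length already read, $a(r)$ is the current piece of $Z_r$, and $\tilde y^r_{a(r),j}$ is the unread length of that piece. This is true initially. Each pass preserves it, since it reads up to the nearest end of a current piece and then moves to the next piece of that row, which exists unless the block is finished. The stretch read has length $z_a$, and $Z(t)=a$ on it. As every pass increases a coordinate of $a$, the loop ends and no cluster is visited twice. □

## 3. The general worst-case bounds

For a cluster $a$ and a hub $h$, put

$$
H^h_a=\sum_{r\ne h}d_{a(r),a(h)},\qquad S_a=\sum_{r<s}d_{a(r),a(s)} .
$$

As in [6], the costs enter only through nonnegative constants $\alpha_1,\alpha_2,\alpha_3$, which may depend on $k$. The triangle inequality is not assumed in this section.

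**Theorem 3.1.** *Fix $h$. If $c_a\le\alpha_1H^h_a$ and $H^h_a\le\alpha_2c_a$ for all $a\in A$, then*

$$
c(SH_h)\le\alpha_1\alpha_2\,OPT .
$$

**Proof.** Let $X_1,\dots,X_k$ be the rows of an optimal solution. By Theorem 2.1, the first hypothesis and (2),

$$
c(SH_h)=\int_0^E c_{Z(t)}\,dt\ \le\ \alpha_1\sum_{r\ne h}D(Z_r,Z_h)\ \le\ \alpha_1\sum_{r\ne h}D(X_r,X_h)\ =\ \alpha_1\int_0^E H^h_{X(t)}\,dt. \tag{3}
$$

By the second hypothesis, the last integral is at most $\alpha_2\,OPT$. □

**Theorem 3.2.** *If $c_a\le\alpha_1H^h_a$ and $S_a\le\alpha_3c_a$ for all $a\in A$ and $h\in K$, then*

$$
c(MH)\le\frac{2\alpha_1\alpha_3}{k}\,OPT .
$$

**Proof.** Inequality (3) uses only the hypothesis on $\alpha_1$, so it holds for every $h$ with the same $X$. Average it over $h$ and use $\sum_hH^h_a=2S_a\le2\alpha_3c_a$. □

Both theorems also cover the integer version of $(kTP)$. For integer demands the $y^r$ can be chosen integral. Then $z$ is integral, and the integer optimum is at least $OPT$.

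## 4. Diameter and path costs

From now on the distances within each cluster obey the triangle inequality. For sum, star, tour and tree costs, the bounds listed in [6] follow by inserting the constants of [1] into Theorems 3.1 and 3.2. We treat the two cost functions introduced in [6]:

- *diameter costs*, where $c_a$ is the largest distance within $a$;
- *path costs*, where $c_a$ is the length of a shortest Hamiltonian path through $a$.

In both cases no distance within $a$ exceeds $c_a$, so we may take $\alpha_2=k-1$. Given $a$ and $h$, write $\rho_r=d_{a(r),a(h)}$ for $r\neq h$ and $\rho_h=0$. Then

$$
d_{a(r),a(s)}\le\rho_r+\rho_s\quad(r\ne s),\qquad \sum_r\rho_r=H^h_a. \tag{4}
$$

As in [6], a bound is called *tight* if some instance attains it for some choice of optimal solutions in Step 1. Our instances have unit demands. Their elements are placed at points of a metric space, and several elements may share a point.

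**Example 4.1.** Take points $p_1,\dots,p_k$, not necessarily distinct, in a space with metric $\delta$. Every set $A_r$ gets $k-2$ elements at $p_u$ for each $u\in K$, and one extra element at $p_r$. Put the extra elements in one cluster and group the others by location. This shows, for either cost function, that $OPT$ is at most the cost of $(p_1,\dots,p_k)$.

The sum of $\delta(p_h,\cdot)$ over $A_r$ exceeds its sum over $A_h$ by $\delta(p_h,p_r)$. By the triangle inequality, transportation between these two sets therefore costs at least $\delta(p_h,p_r)$. This value is attained by pairing any one element of $A_h$ at $p_h$ with an element of $A_r$ at $p_r$, and pairing the rest at distance zero.

Since $A_h$ has at least $k-1$ elements at $p_h$, Step 1 may use a different one for each $r$. For each $r\ne h$, the output then has a cluster with one element at $p_r$ and the others at $p_h$. Each remaining cluster lies at a single point. So for either cost function, and for all $h$, we may have

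$$
c(SH_h)=\sum_{r\ne h}\delta(p_h,p_r). \tag{5}
$$

**Theorem 4.1.** *For diameter costs under the triangle inequality,*

$$
c(MH)\le c(SH_h)\le(k-1)\,OPT .
$$

*The bound $k-1$ is tight for both heuristics and every $k\ge2$.*

**Proof.** By (4) we may take $\alpha_1=1$, and Theorem 3.1 gives the bound. In Example 4.1, choose $k$ points at mutual distance 1. Then $OPT\le1$, while (5) equals $k-1$ for every $h$. □

**Theorem 4.2.** *For path costs under the triangle inequality, and $k\ge3$,*

$$
c(SH_h)\le(2k-4)\,OPT,\qquad
c(MH)\le\begin{cases}\big(k-1-\frac1{k-1}\big)\,OPT,& k\text{ even},\\[3pt] \big(k-1-\frac2k\big)\,OPT,& k\text{ odd}.\end{cases}
$$

*The first bound is tight for every $k\ge3$, and the second for $k=3$.*

**Proof.** We obtain $\alpha_1$ as in [6]. By (4), any Hamiltonian path with ends $a(r)$ and $a(s)$ has length at most $2H^h_a-\rho_r-\rho_s$. The two largest of the $k-1$ numbers $\rho_r$, $r\ne h$, add up to at least $2H^h_a/(k-1)$. So we may take $\alpha_1=2(k-2)/(k-1)$.

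For $\alpha_3$ we use Wiener's edge count [9]. Bound each distance within $a$ by the length of the corresponding part of a shortest Hamiltonian path. The $i$-th edge is used by $i(k-i)$ pairs, so we may take $\alpha_3=\lfloor k^2/4\rfloor$. Theorems 3.1 and 3.2 now give the bounds.

Tightness of the first bound for all $k$ is remarked on in [6], with a reference to [1]. For an instance, take a star with $k-1$ edges of length 1. Place $k-1$ elements of $A_h$ at its center, and give every other set one element at each leaf. Grouping by leaf gives $OPT\le k-1$. All assignments in Step 1 are optimal, so we may choose them from a Latin square of order $k-1$. Each of the $k-1$ resulting clusters then contains the center and all the leaves, and costs $2k-4$.

For the second bound let $k=3$. Take the union of three copies of Example 4.1 on the real line, with $(p_1,p_2,p_3)$ equal to $(1,0,0)$, $(10,11,10)$ and $(20,20,21)$. Between any two sets, the assignments of Example 4.1 cost 2 in total. They remain optimal, since an assignment that joins different copies costs at least 9. Now $OPT\le3$, while (5) gives $c(SH_h)=2+1+1=4$ for every $h$. The ratio is $4/3$, as required. □
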